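# Minimax Estimation of Network Assisted Factor Models with Dense Idiosyncratic Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract:** A panel of $p$ units and $T$ periods follows a factor model, and a logistic latent space network of strength $v\le 1$ shares its loadings. We study the estimation of the loadings when an unknown set of $\varepsilon p^2$ idiosyncratic covariances may be nonzero. The number of factors is fixed, the loadings are bounded with a fraction $\beta$ away from every hyperplane, and the network interaction matrix is well conditioned. The errors have bounded variance and kurtosis and weak serial dependence. If the constants defining this class are not too restrictive and $4/p\le\varepsilon\le\bar\varepsilon<\beta^2/2$, the minimax rate in probability for the mean squared error is

$$\frac1{T+pv^2}+\frac{\varepsilon}{T}+\min\Big\{\varepsilon^2,\ \frac{\varepsilon\sqrt{\log(e/\varepsilon)}}{pv}\Big\}.$$

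For fixed $\varepsilon>\beta^2/2$, no estimator is uniformly consistent. For fixed $0<\varepsilon<\beta^2/2$, uniform consistency is possible if and only if $T\to\infty$ and $pv\to\infty$, and a polynomial-time estimator that knows $v$ attains the rate. A network far below its own detection threshold $v\asymp p^{-1/2}$ can therefore make an unidentified factor model estimable.

*Key words and phrases:* Approximate factor model, latent space model, low-rank plus sparse decomposition, metric entropy, minimax rate.

## 1 Introduction

The approximate factor model separates common movements from idiosyncratic ones by assuming that the latter are weakly correlated. The usual conditions bound the eigenvalues or the row sums of the error covariance matrix $\Sigma_e$ (Bai, 2003; Fan et al., 2013; Bai and Liao, 2016). They fail when the errors are correlated within large sectors, or when a few units are correlated with all the others.

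Zhao et al. (in press) supplement the panel with a network whose latent positions are the factor loadings. Their Theorem 1 shows that a strong network identifies the model even if a small constant fraction of the entries of $\Sigma_e$ is nonzero. Their convergence rates, however, need bounded row sums of $\Sigma_e$ and a network strength $v\gg p^{-1/2}$. This leaves a natural question. If only the number of nonzero covariances is restricted, how well can the loadings be estimated, and how strong must the network be?

Two lines of work are close to this question. The first concerns low-rank plus sparse decomposition without a network. Chandrasekaran et al. (2011) and Farnè (2026) limit the number of nonzero entries in each row, and Chai and Fan (2024) limit their total to order $p$. Agarwal et al. (2012) allow $\varepsilon p^2$ entries in arbitrary positions. Their bounds, including the one for factor analysis, contain a non-identifiability term of order $\varepsilon$ in our normalization, which they prove unavoidable for general matrices.

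The second line combines a network with node variables. Zhang et al. (2022) and Chen et al. (2026) quantify the gain in joint latent space models. Deshpande et al. (2018) and Lu and Sen (2023) show that two sources can jointly pass a detection threshold that neither passes alone. The noise in their rate and threshold results is independent across nodes, and the contribution of the network is governed by the analogue of $pv^2$.

We determine the minimax rate in $(p,T,v,\varepsilon)$ up to constants, under Assumptions 1–3 below. Its first term adds the information in the two sources. The other two terms are the cost of dense dependence, and they lead to three findings.

First, the panel alone has rate $1/T+\varepsilon^2$. The non-identifiability term of Agarwal et al. (2012) is squared because $\Sigma_e$ is positive semidefinite with a bounded diagonal. Second, the network reduces this term as soon as $pv$ exceeds $\varepsilon^{-1}\sqrt{\log(e/\varepsilon)}$. The relevant scale is $v\asymp1/p$, because the panel confines the loadings to a set whose entropy does not grow with $p$. Third, the supremum of the tolerable fractions of nonzero covariances is exactly $\beta^2/2$. For loadings in general position, this is arbitrarily close to one half.

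Section 2 introduces the model and two estimators. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material that follows.

## 2 Model and Estimation

### 2.1 Model setting

We observe $Y=B_0F+\mathcal E\in\mathbb R^{p\times T}$, where $\mathcal E=(e_1,\dots,e_T)$. The $r\times T$ factor matrix is unknown and nonrandom, with $FF^\top=TI_r$. The number $r\le T$ is fixed and known. Put $S_y=YY^\top/T$.

Let $J_p=I_p-\mathbf 1_p\mathbf 1_p^\top/p$, $a\oplus a=a\mathbf 1_p^\top+\mathbf 1_pa^\top$ and $\mu(x)=e^x/(1+e^x)$. Independently of $Y$, we observe independent edges $A_{ij}\sim\mathrm{Bernoulli}\{\mu(\Theta_{0,ij})\}$, $i<j$, where

$$\Theta_0=H_0+\alpha_0\oplus\alpha_0,\qquad H_0=J_pB_0\Omega_0B_0^\top J_p .$$

Fix $K\ge1$ and $\beta,\eta\in(0,1)$. Let $\varepsilon\in[1/p,1]$ and $v\in[0,1]$. For $L\in\mathbb R^{p\times r}$, write $U_L=(\mathbf 1_p,L)$.

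**Assumption 1.** $B_0\in\mathcal B$. Here $\mathcal B$ consists of the $L$ whose rows have norm at most $K$ and such that, for every unit vector $a\in\mathbb R^{r+1}$, at least $\beta p$ entries of $U_La$ have absolute value at least $\eta$.

**Assumption 2.** The $e_t$ have mean zero and common covariance $\Sigma_e$. This matrix has at most $\varepsilon p^2$ nonzero entries, and $\max_i\Sigma_{e,ii}\le K$. For all $u$, $E(u^\top e_t)^4\le K(u^\top\Sigma_eu)^2$. The maximal correlations $\rho_{st}$ between $e_s$ and $e_t$ satisfy $\max_t\sum_s\rho_{st}\le K$.

**Assumption 3.** $\Omega_0$ is symmetric with singular values in $[v/K,Kv]$, and $\|\alpha_0\|_\infty\le K$.

Assumption 1 is a quantitative form of pervasiveness. Loadings drawn independently from a bounded density with bounded support satisfy it for any $\beta<1$ and suitable $K,\eta$, with probability tending to one. Assumption 2 allows full rows in $\Sigma_e$, and eigenvalues of order $\sqrt\varepsilon\,p$.

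Let $\mathcal P$ be the class of models satisfying Assumptions 1–3. The loss is

$$d^2(L,B)=\min_{O^\top O=I_r}p^{-1}\|LO-B\|_F^2 .$$

### 2.2 Estimation method

For a $p\times p$ matrix $X$, let $\|X\|_{(\varepsilon)}$ be its Frobenius norm after the $\lfloor\varepsilon p^2\rfloor$ entries of largest magnitude are deleted. Define the network loss and its profile by

$$\mathcal L_A(\Theta)=\sum_{i<j}\{\log(1+e^{\Theta_{ij}})-A_{ij}\Theta_{ij}\},\qquad \ell(H)=\min_{\|\alpha\|_\infty\le K+1}\mathcal L_A(H+\alpha\oplus\alpha).$$

The estimator has three stages and two tuning constants, $\kappa$ and $\lambda$. It uses the upper bound $\varepsilon$ and the class constants, but not $v$. Ties are broken by any measurable rule.

**Stage 1 (the panel proposes candidates).** Let $\mathcal C$ contain the $L\in\mathcal B$ for which some $G\in\mathbb R^{r\times T}$ with $GG^\top=TI_r$ satisfies

$$\|S_y-LL^\top\|_{(\varepsilon)}\le\frac{\kappa p}{\sqrt T},\qquad \Big\|L-\frac{YG^\top}{T}\Big\|_F\le\kappa\sqrt{\frac pT},\qquad \|L^\top(Y-LG)\|_F\le\kappa p\sqrt{\varepsilon T}. \tag{2.1}$$

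This set is compact and rotation invariant. If it is empty, put $\widehat B=0$. Otherwise choose any $L_1\in\mathcal C$, and let $L_{m+1}$ be a point of $\mathcal C$ farthest in $d$ from $\{L_1,\dots,L_m\}$. Set $\mathrm{pen}(L)=\min\{p,\log(em)\}$ if $L$ first appears as $L_m$, and $\mathrm{pen}(L)=p$ if it never appears.

**Stage 2 (the network selects one).** Let $(\widehat L,\widehat\Omega)$ minimize

$$\ell(J_pL\Omega L^\top J_p)+\lambda\,\mathrm{pen}(L)$$

over $L\in\mathcal C$ and symmetric $\Omega$ with $\|\Omega\|_2\le K$.

**Stage 3 (the panel calibrates it).** With $\widehat U=U_{\widehat L}$, let $\widehat M$ minimize $\|S_y-\widehat UM\widehat U^\top\|_{(\varepsilon)}$ over all $M\in\mathbb R^{(r+1)\times(r+1)}$. Let $\widehat B\widehat B^\top$ be a positive semidefinite matrix of rank at most $r$ nearest to $\widehat U\widehat M\widehat U^\top$ in Frobenius norm.

Stage 2 follows the principle of penalized estimation over nets (Le Cam, 1973; Barron et al., 1999). Stage 3 is least trimmed squares (Rousseeuw, 1984).

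### 2.3 A polynomial-time estimator

Obtain $\bar X$ from $Y/\sqrt T$ by shrinking each row, if necessary, to norm $K_1=(K^2+K)^{1/2}$. Solve, to additive accuracy one, the convex problem

$$\min\ \ell(J_p\bar X\Psi\bar X^\top J_p)\quad\text{over symmetric }\Psi\in\mathbb R^{T\times T}\text{ with }\|\Psi\|_F\le\sqrt r\,Kv .$$

Let $\widetilde H$ be the fitted matrix and $\widetilde H_r$ its best rank-$r$ approximation. Choose $\widetilde U$ with $\widetilde U^\top\widetilde U=pI_{r+1}$ whose column space contains $\mathbf 1_p$ and the columns of $\widetilde H_r$. Run Stage 3 with $\widetilde U$, restricting the entries of $M$ to a grid of mesh $1/p$ in $[-K^2,K^2]$. Call the result $\widetilde B$. For fixed $r$, the computation is polynomial in $p$ and $T$.

## 3 Theoretical Results

With the convention $1/0=\infty$, define

$$\mathcal R=\frac1{T+pv^2}+\frac\varepsilon T+\phi,\qquad \phi=\min\Big\{\varepsilon^2,\frac{\varepsilon\sqrt{\log(e/\varepsilon)}}{pv}\Big\}.$$

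**Theorem 1.** *Fix $\delta\in(0,1)$ and $\bar\varepsilon<\beta^2/2$. There are $\kappa,\lambda,C,p_0$, depending only on $(r,K,\beta,\eta,\delta,\bar\varepsilon)$, such that for all $p\ge p_0$, $T\ge r$, $v\in[0,1]$ and $\varepsilon\in[1/p,\bar\varepsilon]$,*

$$\sup_{\mathcal P}\Pr\{d^2(\widehat B,B_0)>C\mathcal R\}\le\delta .$$

**Theorem 2.** *There are positive $K_0,\eta_0,c,p_0$, depending only on $(r,\beta)$, with the following property. If $K\ge K_0$, $\eta\le\eta_0$, $p\ge p_0$, $T\ge r$, $v\in[0,1]$ and $\varepsilon\in[4/p,1]$, then every estimator $\check B$ satisfies*

$$\sup_{\mathcal P}\Pr\{d^2(\check B,B_0)\ge c\mathcal R\}\ge1/4 .$$

*This holds even for serially independent Gaussian errors with $\Sigma_e\succeq I_p$.*

Together, these theorems give the minimax rate, including its logarithmic factor. Taking $v=0$ gives the rate $1/T+\varepsilon^2$ for the panel alone.

For $v\asymp1$ and $T\le p$, the rate is $1/p+\varepsilon/T$. Each unit can then be correlated with order $T$ others, on average, at no cost. For comparison, the bound in Theorem 4 of Zhao et al. (in press) contains the term $\{\log(p)/T\}^{3/2}$ even when $\Sigma_e$ is diagonal. The two sets of assumptions are not nested, since their general theory also permits many small nonzero covariances.

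The restriction on $\varepsilon$ in Theorem 1 cannot be relaxed beyond $\beta^2/2$.

**Theorem 3.** *Let $K\ge K_0$ and $\eta\le\eta_0$, and fix $\varepsilon\in(\beta^2/2,1]$. For all sufficiently large $p$, all $T\ge r$, all $v\in[0,1]$ and every estimator $\check B$,*

$$\sup_{\mathcal P}\Pr\{d^2(\check B,B_0)\ge c(\varepsilon-\beta^2/2)^2\}\ge1/4,$$

*where $c>0$ depends only on $(r,\beta)$.*

For fixed $\varepsilon$, we have $\mathcal R\asymp\min\{1,1/T+1/(pv)\}$. This rate is attained in polynomial time.

**Theorem 4.** *Under the conditions of Theorem 1, and with $v$ known,*

$$\sup_{\mathcal P}\Pr\Big[d^2(\widetilde B,B_0)>C\min\Big\{1,\frac1T+\frac1{pv}\Big\}\Big]\le\delta .$$

Since $\widetilde B$ does not depend on $\delta$, Theorems 2 and 4 give the following consequence.

**Corollary 1.** *Let $K\ge K_0$ and $\eta\le\eta_0$, and fix $\varepsilon\in(0,\beta^2/2)$. As $p\to\infty$, an estimator that is uniformly consistent over $\mathcal P$ exists if and only if $T\to\infty$ and $pv\to\infty$.*

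To see how weak such a network can be, let $r=1$ and let the loadings $b_i$ be independent random signs. Take $\Omega_0=v$ and $\alpha_{0i}=v\bar bb_i-v\bar b^2/2$, so that $\Theta_{0,ij}=vb_ib_j$. Assumption 1 holds with probability tending to one for any $\beta<1/2$.

Put $\theta=\tanh(v/2)$. The usual second moment calculation (Mossel et al., 2015) compares $A$ with the Erdős–Rényi graph $G(p,1/2)$. For independent signs $s_i$ and $p\theta^2<1$, it gives

$$1+\chi^2=E\prod_{i<j}(1+\theta^2s_is_j)\le E\exp\Big\{\frac{\theta^2}2\Big(\sum_is_i\Big)^2\Big\}\le(1-p\theta^2)^{-1/2}.$$

Thus, for $1/p\ll v\ll p^{-1/2}$, no test based on $A$ alone distinguishes it from pure noise. Yet networks of this strength turn an error bounded away from zero into a vanishing one.

## 4 Concluding Remarks

Under dense idiosyncratic dependence, the network has two roles. It supplies additional observations, measured by $pv^2$. It also resolves ambiguities that no length of panel can remove, and this role is measured by $pv$.

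We have not treated the boundary $\varepsilon=\beta^2/2$, adaptation to $\varepsilon$, sparse networks or an ill-conditioned $\Omega_0$. We also do not know whether the full rate $\mathcal R$ can be attained in polynomial time when $\varepsilon\to0$.

# Supplementary Material

There are five sections. Section S.1 collects notation and lemmas, and Sections S.2–S.5 prove Theorems 1–4 in order.

## S.1 Notation and Useful Lemmas

The positive constants $c,C$ may change from line to line. They depend only on the quantities listed in the theorem being proved, and $p$ is taken sufficiently large.

Write $\langle X,X'\rangle=\mathrm{tr}(X^\top X')$. For a set $Q$ of entries or of rows, $X_Q$ is $X$ with everything outside $Q$ set to zero. Let $P_0$ be the projection onto the column space of $U_{B_0}$, and put

$$\Xi=\mathcal EF^\top/T,\qquad \Delta=S_y-B_0B_0^\top-\Sigma_e=B_0\Xi^\top+\Xi B_0^\top+(\mathcal E\mathcal E^\top/T-\Sigma_e).$$

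Lemma 1 lists two known results. Part (i) is the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986; Ledoux and Talagrand, 1991, Section 3.3). Part (ii) is from Tu et al. (2016); see also Lemma 28 of Ma et al. (2020). We prove Lemmas 2–6.

**Lemma 1.** *(i) Let $\|\cdot\|_*$ be a seminorm on $\mathbb R^n$ and $g\sim N(0,I_n)$. The Euclidean unit ball is covered by at most $\exp\{C(E\|g\|_*)^2/t^2\}$ sets of $\|\cdot\|_*$-diameter at most $t$, where $C$ is universal.*

*(ii) For $L,B\in\mathbb R^{p\times r}$ with $\sigma_r(B)>0$, we have $p\,d^2(L,B)\le\|LL^\top-BB^\top\|_F^2/\{(2\sqrt2-2)\sigma_r^2(B)\}$.*

The next lemma is a quantitative version of the counting argument behind Theorem 1 of Zhao et al. (in press).

**Lemma 2.** *Let $L\in\mathcal B$. The smallest singular values of $U_L$, $L$ and $J_pL$ are at least $\eta\sqrt{\beta p}$. If $D=U_LMU_L^\top$ and $Q$ omits at most $\xi p^2$ entries, where $\xi<\beta^2$, then*

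$$\max_{i,j}|D_{ij}|\le C\|D\|_F/p,\qquad \|D_Q\|_F^2\ge c(\beta^2-\xi)\|D\|_F^2 .$$

**Proof:** Assumption 1 gives $\|U_La\|_2\ge\eta\sqrt{\beta p}\,\|a\|_2$. Both $Lx$ and $J_pLx$ have the form $U_La$ with $\|a\|_2\ge\|x\|_2$, which proves the first claim. It follows that $\|D\|_F\asymp p\|M\|_2$, while $|D_{ij}|\le C\|M\|_2$.

Let $u_i$ be the rows of $U_L$. Applying Assumption 1 to the top right singular vector of $M$ gives $\|Mu_j\|_2\ge\eta\|M\|_2$ for at least $\beta p$ indices $j$. For each such $j$, at least $\beta p$ indices $i$ satisfy $|u_i^\top Mu_j|\ge\eta\|Mu_j\|_2$. Hence at least $(\beta^2-\xi)p^2$ entries in $Q$ have magnitude at least $\eta^2\|M\|_2$. ∎

**Lemma 3.** *For a sufficiently large constant $\kappa$, the following bounds hold on an event $\mathcal G$ of probability at least $1-\delta/2$:*

$$\|\Xi\|_F\le\kappa\sqrt{p/T},\qquad \|\bar X-Y/\sqrt T\|_F\le\kappa\sqrt{p/T},\qquad\|\Delta\|_F\le\kappa p/\sqrt T,$$

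$$\|\mathcal E\|_F\le\kappa\sqrt{pT},\qquad\|B_0^\top\mathcal E\|_F\le\kappa p\sqrt{\varepsilon T},\qquad\|P_0\Delta P_0\|_F\le\kappa p\sqrt{\varepsilon/T}.$$

*In particular, $B_0\in\mathcal C$ on $\mathcal G$, with $G=F$.*

**Proof:** Assumption 2 gives $\mathrm{var}\{\sum_tg_t(e_t)\}\le K\sum_t\mathrm{var}\{g_t(e_t)\}$ for square integrable functions $g_t$. Therefore $E\Xi_{ik}^2\le C/T$ and $E\Delta_{ij}^2\le C/T$. Also $E\|\mathcal E\|_F^2\le KpT$.

Since $S_{y,ii}\le K_1^2+|\Delta_{ii}|$ and $K_1\ge1$, the $i$th row of $\bar X-Y/\sqrt T$ has norm at most $|\Delta_{ii}|$.

If $u$ and $u'$ are columns of $U_{B_0}$, their entries are bounded, so $u^\top\Sigma_eu\le C\varepsilon p^2$. This gives

$$E\|u^\top\mathcal E\|_2^2\le C\varepsilon p^2T,\qquad E\|u^\top\Xi\|_2^2\le C\varepsilon p^2/T,\qquad E(u^\top\Delta u')^2\le C(\varepsilon+\varepsilon^2)p^4/T .$$

By Lemma 2, $\|P_0\Delta P_0\|_F\le Cp^{-1}\|U_{B_0}^\top\Delta U_{B_0}\|_F$. Markov's inequality completes the proof. ∎

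**Lemma 4.** *Let $L,B\in\mathcal B$ and $\|LL^\top-BB^\top\|_{(2\varepsilon)}\le\zeta p$. There are an orthogonal $O$ and a set of rows $\mathcal I$ with $|\mathcal I|\le C\varepsilon p$ such that $\|(LO-B)_{\mathcal I^c}\|_F\le C\zeta\sqrt p$.*

**Proof:** If $(16r/\beta+2)\varepsilon>\beta^2/2$, take $\mathcal I$ to contain all rows. Otherwise let $\Gamma$ be the set of deleted entries, and put $R=(LL^\top-BB^\top)_{\Gamma^c}$.

Call column $j$ good if it contains at most $8\varepsilon p/\beta$ elements of $\Gamma$ and $\|R_{\cdot j}\|_2^2\le4\zeta^2p/\beta$. At most $\beta p/2$ columns are not good. By Assumption 1, at least $\beta p$ rows of $L$ are at distance at least $\eta$ from any given proper subspace of $\mathbb R^r$. We can therefore choose good indices $j_1,\dots,j_r$ successively so that the corresponding rows of $L$ form a matrix $L_*$ with $|\det L_*|\ge\eta^r$. Let $B_*$ contain the same rows of $B$. Then $W=B_*^\top(L_*^\top)^{-1}$ is bounded.

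Let $\mathcal I$ contain the rows that meet $\Gamma$ in one of the chosen columns, so that $|\mathcal I|\le8r\varepsilon p/\beta$. We have $\|(LL_*^\top-BB_*^\top)_{\mathcal I^c}\|_F\le C\zeta\sqrt p$, and hence

$$\|(L-BW)_{\mathcal I^c}\|_F\le C\zeta\sqrt p .$$

For $Q=(\mathcal I^c\times\mathcal I^c)\setminus\Gamma$, it follows that $\|\{B(WW^\top-I_r)B^\top\}_Q\|_F\le C\zeta p$. The set $Q$ omits at most $\beta^2p^2/2$ entries, so Lemma 2 gives $\|WW^\top-I_r\|_F\le C\zeta$. By the polar decomposition, $W$ is within $C\zeta$ of an orthogonal matrix $O^\top$. ∎

The next lemma is the main geometric fact. Its entropy bound depends on neither $p$ nor $T$.

**Lemma 5.** *On $\mathcal G$, the following statements hold.*

*(i) Every $L\in\mathcal C$ satisfies $d^2(L,B_0)\le C(\varepsilon^2+1/T)$.*

*(ii) For every $u>0$, the set $\mathcal C$ is covered by at most $\exp\{C\varepsilon^2\log(e/\varepsilon)/u^2\}$ sets of $d$-diameter at most $u+C/\sqrt T$.*

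**Proof:** Let $(L,G)$ satisfy (2.1). Lemma 4 applies to $L$ and $B_0$ with $\zeta=2\kappa/\sqrt T$. After rotating $(L,G)$, we have

$$\|(L-B_0)_{\mathcal I^c}\|_F\le C\sqrt{p/T},\qquad|\mathcal I|\le C\varepsilon p. \tag{S.1}$$

The rows are bounded, so $\|L-B_0\|_F^2\le Cp(\varepsilon+1/T)$. Consider the identity

$$L^\top L(F-G)=L^\top(Y-LG)+L^\top(L-B_0)F-B_0^\top\mathcal E-(L-B_0)^\top\mathcal E .$$

Each term on the right has Frobenius norm at most $Cp\sqrt{T(\varepsilon+1/T)}$. By Lemma 2, the matrix $a'=(G-F)^\top/\sqrt T$ thus satisfies $\|a'\|_F\le C(\sqrt\varepsilon+1/\sqrt T)$. Moreover,

$$L-B_0=(Y/\sqrt T)a'+(L-YG^\top/T)+\Xi .$$

Shrink $a'$ by at most $C/\sqrt T$ in norm, and replace $Y/\sqrt T$ by $\bar X$. Since $\|\bar X\|_F\le K_1\sqrt p$, we obtain a matrix $a$ with

$$\|L-B_0-\bar Xa\|_F\le C\sqrt{p/T},\qquad\|a\|_F\le C\sqrt\varepsilon . \tag{S.2}$$

The rows of $\bar X$ are bounded, so $\|(\bar Xa)_{\mathcal I}\|_F^2\le C\varepsilon^2p$. Together with (S.1) and (S.2), this proves (i).

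For (ii), let $s=\min\{p,\lceil2C\varepsilon p\rceil\}$, with $C$ from (S.1), and define $\|a\|_*=\max_{|\mathcal I|=s}\|(\bar Xa)_{\mathcal I}\|_F$. Let $g$ be a $T\times r$ standard Gaussian matrix, and let $\chi_i$ be the squared norm of the $i$th row of $\bar Xg$. Then $E_ge^{c\chi_i}\le2$ for a small $c$. Jensen's inequality gives

$$\exp(cE_g\|g\|_*^2/s)\le s^{-1}\sum_{i=1}^pE_ge^{c\chi_i}\le2p/s .$$

Thus $E_g\|g\|_*^2\le C\varepsilon p\log(e/\varepsilon)$. By Lemma 1(i), the ball $\|a\|_F\le C\sqrt\varepsilon$ is covered by at most $\exp\{C\varepsilon^2\log(e/\varepsilon)/u^2\}$ sets of $\|\cdot\|_*$-diameter at most $u\sqrt p$.

Suppose that two rotated candidates $L,\tilde L$ have coefficients $a,\tilde a$ in the same set. Apply (S.2) on $\mathcal I\cup\tilde{\mathcal I}$ and (S.1) on its complement. This gives $\|L-\tilde L\|_F\le\|a-\tilde a\|_*+C\sqrt{p/T}$, which proves (ii). ∎

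The last lemma shows that the $p$ degree parameters cost only a constant. Without it, they would contribute an error of order $p$ and hide a weak signal. We remove them by a one-step correction, as in the analysis of the $\beta$-model (Yan and Xu, 2013).

**Lemma 6.** *Fix a constant $K_2$. There are a random scalar $\ell_0$ and a random symmetric matrix $N$, both independent of $Y$, with $N\mathbf 1_p=0$ and the following properties.*

*(i) For every fixed $D$, $\langle N,D\rangle$ is centered and sub-Gaussian with variance proxy $C\|D\|_F^2$.*

*(ii) With probability at least $1-\delta/4$, for all symmetric $H$ with $H\mathbf 1_p=0$ and $\max_{i,j}|H_{ij}|\le K_2$, the difference $D=H-H_0$ satisfies*

$$c\|D\|_F^2-C\sum_iD_{ii}^2-C\ \le\ \ell(H)-\ell_0+\langle N,D\rangle\ \le\ \|D\|_F^2+C .$$

**Proof:** For $i\ne j$, put $w_{ij}=\mu'(\Theta_{0,ij})\in[c,1/4]$ and $\xi_{ij}=A_{ij}-\mu(\Theta_{0,ij})$. Let $h\in\mathbb R^p$ solve

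$$\sum_{j\ne i}w_{ij}(h_i+h_j)=\sum_{j\ne i}\xi_{ij},\qquad i=1,\dots,p .$$

The coefficient matrix has quadratic form $\sum_{i<j}w_{ij}(x_i+x_j)^2\ge c(p-2)\|x\|_2^2$. Each $h_i$ is therefore a linear form in $(\xi_{kl})_{k<l}$ whose squared coefficients sum to at most $C/p$. Hence $Eh_i^4\le C/p^2$. With probability at least $1-\delta/4$, we have $\sum_ih_i^4\le C/p\le1$.

Define $2N_{ij}=\xi_{ij}-w_{ij}(h_i+h_j)$ for $i\ne j$, and $N_{ii}=0$. Its rows sum to zero. The array $(h_i+h_j)$ is the $w$-weighted least squares projection of $(\xi_{ij}/w_{ij})$ onto the additive arrays. The linear map $\xi\mapsto N$ thus has bounded operator norm, and Hoeffding's lemma gives (i).

Let $\Theta^*=\Theta_0+h\oplus h$ and $\ell_0=\mathcal L_A(\Theta^*)$. Taylor's theorem gives $\mu(\Theta^*_{ij})-A_{ij}=-2N_{ij}+n_{ij}$, where $|n_{ij}|\le(h_i+h_j)^2$. In particular, $\sum_{i<j}n_{ij}^2\le Cp\sum_ih_i^4\le C$.

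For $\|\alpha\|_\infty\le K+1$, put $a=\alpha-\alpha_0-h$ and $V=D+a\oplus a$. All arguments of the loss are bounded, and $\langle N,a\oplus a\rangle=0$. Hence

$$\mathcal L_A(H+\alpha\oplus\alpha)-\ell_0+\langle N,D\rangle=\sum_{i<j}(n_{ij}V_{ij}+c_{ij}V_{ij}^2),\qquad c\le c_{ij}\le1/8 .$$

The choice $a=0$ is feasible and gives the upper bound. For the lower bound, the right side is at least $(c/2)\sum_{i<j}V_{ij}^2-C$. Since $D\mathbf 1_p=0$,

$$2\sum_{i<j}V_{ij}^2=\|D\|_F^2+\|a\oplus a\|_F^2-\sum_i(D_{ii}+2a_i)^2\ge\|D\|_F^2+(2p-8)\|a\|_2^2-2\sum_iD_{ii}^2 .$$

This proves (ii). ∎

## S.2 Proof of Theorem 1

The proof has three steps. Step I establishes an oracle inequality for the network fit. Step II converts it into a bound for the estimated column space. Step III analyzes the calibration. Throughout, we condition on $Y$ and assume that $\mathcal G$ holds.

**Step I:** For $L\in\mathcal C$ and symmetric $\Omega$ with $\|\Omega\|_2\le K$, put $D=J_pL\Omega L^\top J_p-H_0$. Let $\Pi$ and $\Pi_0$ project onto the column spaces of $J_pL$ and $J_pB_0$. Their diagonal entries are at most $C/p$ by Lemma 2. Since $(I_p-\Pi)D(I_p-\Pi_0)=0$, we have

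$$D=\Pi D+(I_p-\Pi)D\Pi_0 .$$

The Cauchy–Schwarz inequality then gives $\sum_iD_{ii}^2\le C\|D\|_F^2/p$. For large $p$, the diagonal term in Lemma 6(ii) can therefore be absorbed.

For $L=L_m$, the matrix $D$ ranges over a fixed linear space of dimension at most $r^2+1$. By Lemma 6(i) and a net argument, $|\langle N,D\rangle|\le C\sqrt{1+x}\,\|D\|_F$ throughout this space, with probability at least $1-e^{-x}$. Take $x=\log(16m^2/\delta)$ and sum over $m$.

For general $L$, the rank of $D$ is at most $2r$, so $|\langle N,D\rangle|\le\sqrt{2r}\,\|N\|_2\|D\|_F$. A net argument gives $\|N\|_2\le C\sqrt p$ with probability at least $1-\delta/8$. Hence, with probability at least $1-\delta/4$,

$$|\langle N,D\rangle|\le C_1\sqrt{\mathrm{pen}(L)}\,\|D\|_F\quad\text{for all }(L,\Omega).$$

For any $L\in\mathcal C$, rotating $\Omega_0$ suitably produces a matrix $D$ with $\|D\|_F\le Cpv\,d(L,B_0)$. Let $\widehat D$ correspond to $(\widehat L,\widehat\Omega)$. The optimality of this pair and Lemma 6(ii) give

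$$c\|\widehat D\|_F^2-C_1\sqrt{\mathrm{pen}(\widehat L)}\,\|\widehat D\|_F+\lambda\,\mathrm{pen}(\widehat L)\le C\|D\|_F^2+(C+\lambda)\,\mathrm{pen}(L),$$

where we used $\mathrm{pen}(L)\ge1$. Taking $\lambda=C_1^2/(2c)$, we obtain

$$\|\widehat D\|_F^2\le C\inf_{L\in\mathcal C}\{p^2v^2d^2(L,B_0)+\mathrm{pen}(L)\}. \tag{S.3}$$

The total probability of the excluded events is at most $\delta$.

**Step II:** If an orthogonal projection $P$ satisfies $P\mathbf 1_p=\mathbf 1_p$ and $PH=H$, then Lemma 2 and Assumption 3 give

$$\|H-H_0\|_F\ge\|(I_p-P)B_0\Omega_0B_0^\top J_p\|_F\ge cv\sqrt p\,\|(I_p-P)B_0\|_F. \tag{S.4}$$

Let $\widehat P$ project onto the column space of $\widehat U$, and put $\gamma=p^{-1/2}\|(I_p-\widehat P)B_0\|_F$. We bound $\gamma$ in three ways.

First, $\gamma\le d(\widehat L,B_0)$, so Lemma 5(i) gives $\gamma^2\le C(\varepsilon^2+1/T)$. Second, (S.3) with $L=B_0$ and (S.4) give $\gamma^2\le C/(pv^2)$.

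Third, suppose that $\phi<\varepsilon^2$, and apply Lemma 5(ii) with $u^2=\phi$. The number $n$ of covering sets satisfies $\log n\le Cp^2v^2\phi$, and $p^2v^2\phi\ge1$. Two of $L_1,\dots,L_{n+1}$ lie in the same set. By the farthest point construction, every element of $\mathcal C$ is then within $u+C/\sqrt T$ of some $L_m$ with $m\le n$. Apply this to $B_0$ and insert that $L_m$ in (S.3). By (S.4), $\gamma^2\le C(\phi+1/T)$.

Combining the three bounds,

$$\gamma^2\le C\min\Big\{\frac1{pv^2},\frac1T+\phi\Big\}\le C\Big(\frac1{T+pv^2}+\phi\Big). \tag{S.5}$$

**Step III:** Put $\Sigma^\dagger=\widehat PB_0B_0^\top\widehat P$ and $\Delta'=S_y-\Sigma_e-\Sigma^\dagger$. Then $\|\Sigma^\dagger-B_0B_0^\top\|_F\le Cp\gamma$, and

$$\|\Delta'\|_F\le Cp(\gamma+1/\sqrt T),\qquad\widehat P\Delta'\widehat P=\widehat P\Delta\widehat P .$$

The projections $\widehat P$ and $P_0$ have equal rank. Lemma 2 therefore gives $\|\widehat P-P_0\|_2=\|(I_p-\widehat P)P_0\|_2\le C\gamma$. By Lemma 3,

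$$\|\widehat P\Delta\widehat P\|_F\le Cp(\sqrt{\varepsilon/T}+\gamma).$$

Now let $D=\widehat U\widehat M\widehat U^\top-\Sigma^\dagger$ and $R=S_y-\widehat U\widehat M\widehat U^\top$. Let $\widehat\Gamma$ be the set of entries deleted from $R$, let $\Gamma_0$ be the support of $\Sigma_e$, and put $Q=(\widehat\Gamma\cup\Gamma_0)^c$. Optimality gives $\|R_{\widehat\Gamma^c}\|_F\le\|\Delta'\|_F$.

Moreover, $\widehat M$ is an ordinary least squares solution on $\widehat\Gamma^c$, so $\langle R_{\widehat\Gamma^c},D\rangle=0$. Since $R=\Delta'-D$ on $Q$,

$$\begin{aligned}\|D_Q\|_F^2&=\langle\Delta',D\rangle-\langle\Delta'_{Q^c},D\rangle+\langle R_{\Gamma_0\setminus\widehat\Gamma},D\rangle\\&\le\|\widehat P\Delta\widehat P\|_F\|D\|_F+2\|\Delta'\|_F\|D_{Q^c}\|_F .\end{aligned}$$

The set $Q$ omits at most $2\varepsilon p^2$ entries, and $\widehat L\in\mathcal B$. By Lemma 2, $\|D_{Q^c}\|_F\le C\sqrt\varepsilon\,\|D\|_F$ and $\|D_Q\|_F^2\ge c(\beta^2-2\bar\varepsilon)\|D\|_F^2$. Hence $\|D\|_F\le Cp(\gamma+\sqrt{\varepsilon/T})$.

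Finally, the definition of $\widehat B$ gives

$$\|\widehat B\widehat B^\top-B_0B_0^\top\|_F\le2\|\widehat U\widehat M\widehat U^\top-B_0B_0^\top\|_F\le Cp(\gamma+\sqrt{\varepsilon/T}).$$

Lemma 1(ii) and (S.5) complete the proof. ∎

## S.3 Proof of Theorem 2

Step I constructs a family of loading matrices. Steps II–IV then establish the three terms of $\mathcal R$ separately, which suffices because $\mathcal R$ is at most three times the largest term. Throughout, $\alpha_0=0$ and the $e_t$ are independent Gaussian vectors.

**Step I:** Let $p_1=\lceil\beta p\rceil$, $n=\lceil2r/(1-\beta)\rceil$ and $x_i=1+(i\bmod n)/n$. Let the $i$th row of $B^\circ$ be

$$(x_i^r1_{\{i\le p_1\}},\,x_i,\dots,x_i^{r-1}),$$

and let $b$ be the first column of $B^\circ$.

We check Assumption 1. Given a unit vector $a$, let $a'$ omit the coordinate that multiplies $b$. If $\|a'\|_2$ is below a small constant, the first $p_1$ entries of $U_{B^\circ}a$ exceed $1/2$ in magnitude.

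Otherwise, on each of the ranges $i\le p_1$ and $i>p_1$, these entries are values of a polynomial of degree at most $r$ with coefficient norm at least that constant. Vandermonde matrices are invertible, so such a polynomial has magnitude below some $\eta_1=\eta_1(r,\beta)\le1/2$ at no more than $r$ of the $n$ nodes. At most $r(p/n+2)\le(1-\beta)p$ entries are then below $\eta_1$. Thus $B^\circ$ satisfies Assumption 1 with $\eta_1$ in place of $\eta$.

For $\|z\|_\infty\le\eta_1/2$, let $B_z$ be $B^\circ$ with $z$ added to its first column. Call an $r\times r$ matrix $W$ admissible if its singular values lie in $[1/4,2]$. The parameters

$$B_0=B_zW,\qquad\Omega_0=v(W^\top W)^{-1}$$

satisfy Assumptions 1 and 3 for $\eta_0=\eta_1/8$ and a large $K_0$. The law of $A$ depends only on $z$. Since $\mu'\le1/4$, its Kullback–Leibler divergence from the law at $z=0$ is at most $Cpv^2\|z\|_2^2$.

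Next we choose the vectors $z$. Put $c_1=\min\{\beta/4,2^{-16}\}$. For integers $1\le k\le s\le c_1p$, let $q=\lfloor p/s\rfloor$ and $m=\lfloor s/k\rfloor$. Form $kq$ disjoint cells of $m$ rows each, arranged in $k$ groups of $q$ cells. A word $\omega\in\{1,\dots,q\}^k$ selects one cell from each group. Let $z_\omega$ equal $\tau\le\eta_1/2$ on the selected cells and zero elsewhere.

A Hamming ball of radius less than $k/2$ contains at most $2^kq^{k/2}$ words. Hence there is a set $\mathcal W$ of words at mutual distance at least $k/2$ with $\log|\mathcal W|\ge(k/4)\log q\ge4\log2$. For distinct words in $\mathcal W$,

$$\|z_\omega\|_2^2\le\tau^2s,\qquad\|z_\omega-z_{\omega'}\|_2^2\ge\tau^2s/2 .$$

The matrices $B_{z_\omega}$ and $B_{z_{\omega'}}$ agree with $B^\circ$ outside at most $\beta p/2$ rows. For any $r\times r$ matrix $V$, the norm $\|B_{z_\omega}-B_{z_{\omega'}}V\|_F$ is therefore at least $c\sqrt p\,\|I_r-V\|_F$. By the triangle inequality, it is also at least $\|z_\omega-z_{\omega'}\|_2-C\sqrt p\,\|I_r-V\|_F$. Combining the two bounds gives

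$$d^2(B_{z_\omega}W,B_{z_{\omega'}}W')\ge c\tau^2s/p\quad\text{for all admissible }W,W'. \tag{S.6}$$

Draw $\omega$ uniformly from $\mathcal W$. If its mutual information with the data is at most $(k/32)\log q$, Fano's inequality shows that every test for $\omega$ errs with probability at least $5/8$.

**Step II:** Take $s=k=\lfloor c_1p\rfloor$, $W=I_r$, $\Sigma_e=I_p$ and any fixed $F$. The divergence of the law of $(Y,A)$ from the law at $z=0$ is at most $(T/2+Cpv^2)\tau^2s$. Choose $\tau^2=c/(T+pv^2)$ with $c$ small. Fano's inequality and (S.6) give the first term.

**Step III:** From now on, let $s=\lfloor\min\{\varepsilon/4,c_1\}p\rfloor$. Then $s\ge1$, $s\asymp\varepsilon p$ and $\log q\asymp\log(e/\varepsilon)$. Split the rows into $n_1\le2p/s$ blocks of size at most $s$. Let $\Sigma_1$ be the restriction of $bb^\top$ to the diagonal blocks. By the Cauchy–Schwarz inequality,

$$\Sigma_1\succeq bb^\top/n_1. \tag{S.7}$$

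Take $\Sigma_e=I_p+\Sigma_1$ and a fixed $F$. Compare $B^\circ$ with $B^\circ W$, where $W=\mathrm{diag}(1-\tau,1,\dots,1)$ and $\tau^2=1/(4Tn_1)$. The network laws coincide. By (S.7), the divergence between the panel laws is $T\tau^2b^\top\Sigma_e^{-1}b/2\le1/8$. Also,

$$d(B^\circ,B^\circ W)\ge p^{-1/2}(\|B^\circ\|_F-\|B^\circ W\|_F)\ge c\tau .$$

Le Cam's two-point bound gives the term $\varepsilon/T$, with probability at least $3/8$.

**Step IV:** Take

$$k=\max\{1,\lceil vs/\sqrt{\log q}\rceil\},\qquad\tau^2=c_2s/(pk),$$

where $c_2\le\min\{1/3,\eta_1^2/4\}$ is small. Let $\Sigma_2$ have entry one when both indices lie in the same cell, and zero otherwise. For $z=z_\omega$, define

$$\Sigma_\omega=I_p+\Sigma_1+\Sigma_2-bz^\top-zb^\top-zz^\top .$$

Its diagonal is bounded, and it has at most $4ps\le\varepsilon p^2$ nonzero entries.

The Cauchy–Schwarz inequality gives $zz^\top\preceq k\tau^2\Sigma_2$. Moreover, $(1+n_1)k\tau^2\le3c_2\le1$. Together with (S.7), this yields

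$$bz^\top+zb^\top+zz^\top\preceq bb^\top/n_1+(1+n_1)zz^\top\preceq\Sigma_1+\Sigma_2 .$$

Hence $\Sigma_\omega\succeq I_p$. By construction, $B_{z_\omega}B_{z_\omega}^\top+\Sigma_\omega$ does not depend on $\omega$.

Draw an $r\times T$ standard Gaussian matrix $\bar F$, and put $Z=(\bar F\bar F^\top/T)^{1/2}$. Use the parameters

$$B_0=B_{z_\omega}Z,\qquad F=Z^{-1}\bar F,\qquad\Omega_0=vZ^{-2},\qquad\Sigma_e=\Sigma_\omega .$$

Chebyshev's inequality gives

$$\Pr(\|Z-I_r\|_2>t)\le C/(Tt^2). \tag{S.8}$$

For $T$ above a constant $T_0$, the matrix $Z$ is thus admissible with probability at least $7/8$. On that event, the model belongs to $\mathcal P$.

After averaging over $\bar F$, the law of $Y$ does not depend on $\omega$, and $Y$ is independent of $A$ given $\omega$. The mutual information is therefore at most

$$Cpv^2\tau^2s=Cc_2v^2s^2/k\le Cc_2k\log q\le(k/32)\log q .$$

By Fano's inequality and (S.6), with probability at least $1/2$ the matrix $Z$ is admissible and the loss is at least

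$$c\tau^2s/p=cc_2s^2/(p^2k)\ge c'\phi .$$

If $T\le T_0$, then $\phi\le T_0\varepsilon/T$, and Step III already gives the bound. ∎

## S.4 Proof of Theorem 3

We construct two models with the same population covariance and the same network law. We keep the notation of Section S.3.

Put $\xi=\varepsilon-\beta^2/2$. Choose an even integer $n_2\in[2/\xi,4/\xi]$, and let $\tau=1/n_2$. Split the first $p_1$ rows into $n_2$ clusters whose sizes differ by at most one. Divide the clusters into two halves of $n_2/2$ clusters each. Define

$$\Sigma_{ij}=1_{\{i=j\}}+b_ib_j\big(1_{\{\text{same cluster}\}}-\tau1_{\{\text{different halves}\}}\big),\qquad\Sigma'=\Sigma+\tau bb^\top .$$

The $n_2\times n_2$ matrix of cluster coefficients in $\Sigma$ has smallest eigenvalue $1-\tau n_2/2>0$. Hence $\Sigma'\succeq\Sigma\succeq I_p$.

Off the diagonal, $\Sigma$ is supported within clusters and across the two halves. The matrix $\Sigma'$ vanishes across the halves. Each therefore has at most $\{\beta^2/2+\beta^2/n_2+o(1)\}p^2\le\varepsilon p^2$ nonzero entries.

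With $W=\mathrm{diag}(\sqrt{1-\tau},1,\dots,1)$, we have

$$B^\circ B^{\circ\top}+\Sigma=(B^\circ W)(B^\circ W)^\top+\Sigma',\qquad d(B^\circ,B^\circ W)\ge c\tau .$$

Draw Gaussian factors as in Step IV of Section S.3, and choose $\Omega_0$ as in Step I there. The models with loadings $B^\circ Z$ and $B^\circ WZ$, and error covariances $\Sigma$ and $\Sigma'$, then give the same law of $(Y,A)$.

If $T\ge C/\tau^2$, (S.8) shows that $\|Z-I_r\|_2$ is at most a small multiple of $\tau$ with probability at least $7/8$. On that event, both models lie in $\mathcal P$, and their loadings lie in neighborhoods of $B^\circ$ and $B^\circ W$ separated by $c\tau/2$. Every estimator thus has loss at least $c'\tau^2$ with probability at least $1/2-1/8$.

If $T<C/\tau^2$, the term $\varepsilon/T$ in Theorem 2 is already at least a constant multiple of $\tau^2$. Since $\tau\ge\xi/4$, the theorem follows. ∎

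## S.5 Proof of Theorem 4

Put $\gamma_1^2=1/T+1/(pv)$. The grid is bounded, so $d(\widetilde B,B_0)\le C$ always holds. We may therefore assume that $\gamma_1$ is below a small constant, which implies $pv\ge1$. Step I bounds the error of the column space, and Step II treats the grid search. We condition on $Y$ and assume that $\mathcal G$ holds.

**Step I:** The matrix $\Psi^\circ=F^\top\Omega_0F/T$ is feasible. By Lemma 3, $\|\bar XF^\top/\sqrt T-B_0\|_F\le C\sqrt{p/T}$. Hence $H^\circ=J_p\bar X\Psi^\circ\bar X^\top J_p$ satisfies $\|H^\circ-H_0\|_F^2\le Cp^2v^2/T$.

The entries of $H_0$ and of every feasible fitted matrix are at most $Cv$ in magnitude. Lemma 6(ii) gives

$$c\|\widetilde H-H_0\|_F^2\le Cp^2v^2/T+\langle N,\widetilde H-H^\circ\rangle+Cpv^2+C .$$

Since $J_pNJ_p=N$, the inner product is at most $Cv\|\bar X^\top N\bar X\|_F$. By Lemma 6(i),

$$E(\|\bar X^\top N\bar X\|_F^2\mid Y)\le C\|\bar X\|_F^4\le Cp^2 .$$

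Outside a further event of probability $\delta/4$, we conclude that

$$\|\widetilde H_r-H_0\|_F\le2\|\widetilde H-H_0\|_F\le Cpv\gamma_1 .$$

Let $\widetilde P=\widetilde U\widetilde U^\top/p$. By (S.4), $\|(I_p-\widetilde P)B_0\|_F\le C\sqrt p\,\gamma_1$. As in Section S.2, it follows that $\|\widetilde P-P_0\|_2\le C\gamma_1$.

**Step II:** The entries of $\widetilde U^\top B_0B_0^\top\widetilde U/p^2$ lie in $[-K^2,K^2]$. A nearest grid point $M^\circ$ satisfies

$$\|\widetilde UM^\circ\widetilde U^\top-B_0B_0^\top\|_F\le Cp\gamma_1+C\le Cp\gamma_1 .$$

Thus $\|S_y-\widetilde UM^\circ\widetilde U^\top\|_{(\varepsilon)}\le Cp\gamma_1$, and the minimizer $\widetilde M$ satisfies the same bound. For $D=\widetilde U(\widetilde M-M^\circ)\widetilde U^\top$, there is therefore a set $Q$ omitting at most $2\varepsilon p^2$ entries with $\|D_Q\|_F\le Cp\gamma_1$.

On the other hand, $\|D-P_0DP_0\|_F\le C\gamma_1\|D\|_F$. Applying Lemma 2 to $P_0DP_0$ gives $\|D_Q\|_F\ge(c-C\gamma_1)\|D\|_F$. Since $\gamma_1$ is small, $\|D\|_F\le Cp\gamma_1$. Hence $\|\widetilde B\widetilde B^\top-B_0B_0^\top\|_F\le Cp\gamma_1$, and Lemma 1(ii) completes the proof. ∎

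## References

Agarwal, A., S. Negahban, and M. J. Wainwright (2012). Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics 40*, 1171–1197.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica 71*, 135–171.

Bai, J. and Y. Liao (2016). Efficient estimation of approximate factor models via penalized maximum likelihood. *Journal of Econometrics 191*, 1–18.

Barron, A., L. Birgé, and P. Massart (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields 113*, 301–413.

Chai, J. and J. Fan (2024). Structured matrix learning under arbitrary entrywise dependence and estimation of Markov transition kernel. arXiv:2401.02520.

Chandrasekaran, V., S. Sanghavi, P. A. Parrilo, and A. S. Willsky (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization 21*, 572–596.

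Chen, Y., W. Tang, and J.-H. Du (2026). Adaptive weighting for statistical network estimation with proxy embeddings. arXiv:2607.05774.

Deshpande, Y., S. Sen, A. Montanari, and E. Mossel (2018). Contextual stochastic block models. In *Advances in Neural Information Processing Systems 31*.

Fan, J., Y. Liao, and M. Mincheva (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society: Series B 75*, 603–680.

Farnè, M. (2026). Structural latent dimension under declared links: Margins, tangent cones and detection limits. arXiv:2611.19322.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics 1*, 38–53.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Lu, C. and S. Sen (2023). Contextual stochastic block model: Sharp thresholds and contiguity. *Journal of Machine Learning Research 24*.

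Ma, Z., Z. Ma, and H. Yuan (2020). Universal latent space model fitting for large networks with edge covariates. *Journal of Machine Learning Research 21*.

Mossel, E., J. Neeman, and A. Sly (2015). Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields 162*, 431–461.

Pajor, A. and N. Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society 97*, 637–642.

Rousseeuw, P. J. (1984). Least median of squares regression. *Journal of the American Statistical Association 79*, 871–880.

Tu, S., R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. In *International Conference on Machine Learning*, pp. 964–973.

Yan, T. and J. Xu (2013). A central limit theorem in the β-model for undirected random graphs with a diverging number of vertices. *Biometrika 100*, 519–524.

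Zhang, X., G. Xu, and J. Zhu (2022). Joint latent space models for network data with high-dimensional node variables. *Biometrika 109*, 707–720.

Zhao, Y., X. Fan, and B. Zhang (in press). Network assisted approximate factor model estimation, with Supplementary Material. *Statistica Sinica*. doi:10.5705/ss.202024.0170.
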